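# FINITE TERMINATION OF THE MULTIPLE SEARCH DIRECTION RECURRENCE WITH PRECOMPUTED COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

The MSD-CG method gives each of $L$ subdomains its own coefficients in the conjugate gradient recurrence. We ask how soon this recurrence can solve an $n\times n$ system in exact arithmetic when its coefficients are computed beforehand from the matrix alone, so that the iteration needs no inner products. For almost every symmetric positive definite matrix, and almost every nonsymmetric matrix, at least $n/(2\sqrt L+1)$ steps are necessary. For fixed $\delta>0$, $O(n/\sqrt L)$ steps suffice, with equal subdomains if $L\ge n^{2/3+\delta}$ and with suitable unequal subdomains if $L\ge n^\delta$. We also treat every positive definite five point or seven point matrix with nonzero couplings on a square or cubic mesh, respectively. For square or cubic subdomains of fixed size, the optimal number of steps has the order of the mesh diameter, whatever the condition number. No claim is made about numerical stability.

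*Keywords*: Linear systems; Conjugate gradient-type method; Finite termination; Inner product; Global communication

*AMS Subject Classifications*: 65F10; 65Y20

## 1 SOME ELEMENTARY OPERATIONS

Gu, Liu, Mo and Chi [9, 10] introduced the MSD-CG method and its global inner product free version, the GIPF-CG method, for a system $Ax=f$ of order $n$. Divide the unknowns into $L$ nonempty subdomains, and let $\mathcal D$ be the space of real diagonal matrices that are constant on each subdomain. Both methods have the form

$$p^k=(f-Ax^k)+B_kp^{k-1},\qquad x^{k+1}=x^k+D_kp^k,\qquad B_k,D_k\in\mathcal D, \tag{1}$$

with $p^{-1}=0$. We call Eq. (1) the *MSD recurrence*. The rate proved for MSD-CG in Ref. [10] is that of steepest descent and does not involve $L$. This leaves open whether the extra coefficients can make up for the loss of global inner products.

For a given partition, let $K(A)$ be the least $K$ for which some coefficients, depending only on $A$, give $x^K=A^{-1}f$ for all $f$ and $x^0$. Scalar coefficients produce any real residual polynomial of degree one or two in as many steps. Hence $K(A)\le n$ for nonsingular $A$, by the Cayley–Hamilton theorem. Theorems 2.1 and 3.1 show that, for the partitions described in the abstract and almost every $A$,

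$$K(A)=\Theta(n/\sqrt L).$$

Theorem 4.1 treats the sparse mesh matrices.

Multipreconditioned and enlarged CG methods [5, 8] also shorten the iteration, but they use blocks of full-length vectors and global inner products. Segarra et al. [15] give conditions for representing an operator with node-dependent polynomial coefficients. Peng and Yin [13] gain a factor of two in the rate from two block step lengths, when both diagonal blocks are identities. We know of no earlier $o(n)$ termination bound for Eq. (1) on either class of matrices considered here.

The closest technique is the factorization of $A^{-1}$ through block Krylov and block Hankel matrices by Eberly et al. [6], which we adapt in Lemma 2.2. It saves products with $A$ at the price of general arithmetic on auxiliary arrays. Equation (1) offers neither such arithmetic nor such arrays, and our main task is to obtain both from the recurrence itself.

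*Basic assumption* Either $A$ is symmetric positive definite (SPD) and its entries on and above the diagonal are algebraically independent over $\mathbb Q$, or all $n^2$ entries of $A$ are algebraically independent over $\mathbb Q$.

This holds for almost every matrix of either kind. It is in force in Lemma 1.3 and Secs. 2 and 3. It implies that a polynomial in the entries with rational coefficients is nonzero at $A$ if it is nonzero at some real symmetric matrix.

With $e=A^{-1}f-x$, a step of Eq. (1) acts on the *state* $(e,p)$ by $p\leftarrow Ae+Bp$, followed by $e\leftarrow e-Dp$. The *cost* of a linear map of the state is the least number of steps whose product is that map. We seek a cheap map that ends with $e=0$.

A *region* is a union of subdomains. For regions $a,b$ we write $p_a$ and $A_{ab}$ for subvectors and submatrices, and $|a|$ for the number of unknowns. For disjoint parts $u,v$ of the state, the *shear* $v\mathrel{+}=Fu$ replaces $v$ by $v+Fu$. Every operation written below leaves the rest of the state unchanged.

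LEMMA 1.1 *For $D\in\mathcal D$, each of the following operations costs at most four:*

$$e\mathrel{+}=Dp,\qquad p\mathrel{+}=DAe,\qquad p\leftarrow Dp. \tag{2}$$

*Proof* Two steps with coefficients $(B_1,0)$ and $(B_2,D_2)$ give

$$p'=(I+B_2)Ae+B_2B_1p,\qquad e'=e-D_2p'.$$

The choices $(B_1,B_2,D_2)=(-I,-I,-D)$ and $(-D,-I,0)$ give the first and third operations. If $D-I$ is invertible, then $((D-I)^{-1},D-I,0)$ gives the second. Every element of $\mathcal D$ is a sum of two such matrices $D$. ■

The next identity is the one used by Ben-Or and Cleve [3]. It lets us compute through a vector that already holds other data.

LEMMA 1.2 *Let $u,v,w$ be disjoint parts of the state. If $v\mathrel{+}=\pm Fu$ and $w\mathrel{+}=\pm Gv$ cost at most $\gamma$, then $w\mathrel{+}=\pm GFu$ costs at most $4\gamma$.*

*Proof* Perform $w\mathrel{-}=Gv$, $v\mathrel{+}=Fu$, $w\mathrel{+}=Gv$, $v\mathrel{-}=Fu$. For the other sign, replace $F$ by $-F$. ■

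Let $a,b$ be disjoint regions and $D\in\mathcal D$. Taking $v=e$, $v=p_a$ and $v=p_b$ in turn, we obtain at cost $O(1)$

$$p_a\mathrel{+}=D_{aa}A_{ab}p_b,\qquad e_a\mathrel{+}=D_{aa}A_{ab}p_b,\qquad p_a\mathrel{+}=D_{aa}A_{ab}(Ae)_b. \tag{3}$$

LEMMA 1.3 *Suppose the basic assumption holds and $8s^2\le L$. If $a,b$ are disjoint regions with $|a|,|b|\le2s$, then $p_a\mathrel{+}=Fp_b$ costs $O(1)$ for every matrix $F$.*

*Proof* The complement $c$ of $a\cup b$ has at least $L-4s\ge|a||b|$ subdomains. By Eq. (3) and Lemma 1.2, the shear with matrix $A_{ac}D_{cc}A_{cb}$ costs $O(1)$. It suffices to find one symmetric matrix for which $D\mapsto A_{ac}D_{cc}A_{cb}$ is onto.

Assign to each pair $(i,j)\in a\times b$ an unknown $k\in c$, using a different subdomain for each pair. Put $A_{ik}=A_{kj}=1$, and set the remaining entries of $A_{ac}$ and $A_{cb}$ to zero. The $(i,j)$ entry of the product is then $D_{kk}$, which is arbitrary. ■

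*Remark* This is the origin of the square root. The $L$ coefficients of a step specify an arbitrary matrix of order about $\sqrt L$.

## 2 TERMINATION OF THE MSD RECURRENCE

In this section $s$ is a positive integer with $8s^2\le L$. A *port* is a region of $s$ unknowns, and a *block* is a vector in $\mathbb R^s$. By Lemmas 1.1 and 1.3, the blocks that $p$ holds in disjoint ports can be cleared, scaled, copied and added at cost $O(1)$.

Let $z$ be a part of the state that contains $p_\sigma=U^{\mathrm T}z$ for a port $\sigma$. We call $z$ a *port system of index $k$* if there is an invertible $R$ such that $z\leftarrow R^{\pm1}z$ costs $O(1)$ and both

$$X=[U,RU,\ldots,R^{k-1}U],\qquad Y=[U,R^{-\mathrm T}U,\ldots,(R^{-\mathrm T})^{k-1}U]^{\mathrm T}$$

have rank $\dim z$. Any larger integer is then also an index.

If we apply $R^{-1}$ repeatedly, the blocks of $Yz$ appear in the port in order. Applying $R$ equally often restores $z$. We call this *reading*. If we add a block $w_j$ to the port after $j$ applications of $R^{-1}$, for $0\le j<k$, the final value is $z+Xw$. We call this *writing*. Each costs $O(k)$.

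LEMMA 2.1 (i) *Let $t$ be even, and let $a,b$ be disjoint regions of size $ts/2$, with a port in $a$. Then $(p_a,p_b)$ is a port system of index $t$.*

(ii) *Let $J,H$ be complementary regions with $0\le|J|-|H|\le s/2$ and a port in $J$. Then $(e,p_J)$ is a port system of index $3\lceil n/s\rceil$.*

*Proof* In each case $R$ will be a product of shears from Eqs. (2) and (3). Since $YR^{k-1}$ has the block rows $U^{\mathrm T}R^j$, it suffices to check the Krylov spaces of $R$ and $R^{\mathrm T}$ for one symmetric matrix $A$.

The matrix $\Xi=\operatorname{tridiag}(-1,2,-1)$ has distinct positive eigenvalues, and its eigenvectors have nonzero first components. Let $R(\xi)$ be a matrix polynomial. Suppose that one coordinate vector is cyclic for $R(\xi)$ and $R(\xi)^{\mathrm T}$ for all $\xi>0$, and that different $\xi>0$ give disjoint spectra. Diagonalizing $\Xi$ shows that the first unit vector in the corresponding component is cyclic for $R(\Xi)$ and $R(\Xi)^{\mathrm T}$.

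(i) Let $R$ consist of $p_a\mathrel{+}=A_{ab}p_b$ followed by $p_b\mathrel{+}=A_{ba}p_a$. Take $A_{ab}=A_{ba}$ to be a direct sum of $s$ matrices $\Xi$ of order $t/2$, each starting at an unknown of the port. Then

$$R(\xi)=\begin{pmatrix}1&\xi\\ \xi&1+\xi^2\end{pmatrix}.$$

The first coordinate vector is cyclic. The polynomials $\lambda^2-(2+\xi^2)\lambda+1$ have no common root for different $\xi>0$. This proves (i).

(ii) Let $R$ consist of the successive shears

$$p_J\mathrel{+}=(Ae)_J,\quad e_J\mathrel{+}=p_J,\quad p_J\mathrel{-}=A_{JH}(Ae)_H,\quad e_H\mathrel{+}=A_{HJ}p_J.$$

For the example, isolate $|J|-|H|$ unknowns of the port and give them diagonal entry one. On each such pair $(e_i,p_i)$, $R$ acts as $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, for which the second coordinate vector is cyclic.

On the remaining unknowns take $A_{JH}=I$ and $A_{HH}=0$. Take $A_{JJ}$ to be a direct sum of matrices $\Xi$, one starting at each remaining unknown of the port. There are at least $s/2$ of them, so their orders can be kept at most $\lceil n/s\rceil$. In the order $(e_J,e_H,p_J)$,

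$$R(\xi)=\begin{pmatrix}1+\xi&1&1\\-1&1&0\\-1&0&0\end{pmatrix},\qquad \det(\lambda I-R(\xi))=\lambda(\lambda-1)(\lambda-1-\xi)+2\lambda-1.$$

The third coordinate vector is cyclic for this matrix and its transpose. An eigenvalue common to two values of $\xi$ would satisfy both $\lambda(\lambda-1)=0$ and $2\lambda-1=0$, which is impossible. ■

Part (ii) gives access to the whole error through one port and leaves $p_H$ free. We shall use $p_H$ to multiply by block Toeplitz matrices.

A *convolver of length $t$ and rate $\gamma\ge1$* is a region $c$ containing a port, with the following property. For each block Toeplitz matrix $T$ with $t\times t$ entries of order $s$, there are $2t$ maps of $p_c$ alone, of total cost at most $\gamma t$. If the $j$th block of $w$ is placed in the port before the $j$th map, for $1\le j\le t$, then the $j$th block of $Tw$ is in the port after the $(t+j)$th map. This must hold whatever $p_c$ held initially. With $T=I$, a convolver serves as a buffer.

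LEMMA 2.2 *Let $z$ be a port system of index $qt$. Suppose there are four convolvers of length $t$ and rate $\gamma$, disjoint from each other and from $z$.*

(i) *Some map of cost $O(q^3\gamma t)$ ends with $z=0$.*

(ii) *If $q=1$ and $X$ is square, the blocks of $X^{-1}z$ can be delivered in order at cost $O(\gamma t)$, with $z$ unchanged.*

*Proof* Scan the columns of $X$ from left to right, keeping those that are independent of their predecessors. This gives an invertible matrix $\hat X=XE$, where $E$ selects columns. If a column of $R^jU$ is discarded, so is the same column of $R^{j+1}U$. The columns kept therefore form $s$ chains $u,Ru,R^2u,\ldots$.

Let $Z$ be the block downward shift and put $Z_1=E^{\mathrm T}ZE$. The matrices

$$ZE-EZ_1,\qquad R\hat X-\hat XZ_1$$

vanish outside the last columns of the chains, so each has rank at most $s$. The same construction for $Y^{\mathrm T}$ gives an invertible $\hat Y=F^{\mathrm T}Y$ and a matrix $Z_2$ such that $ZF-FZ_2$ and $\hat YR^{-1}-Z_2^{\mathrm T}\hat Y$ have rank at most $s$.

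Put $M=E\hat X^{-1}\hat Y^{-1}F^{\mathrm T}$, so that

$$MY=E\hat X^{-1}. \tag{4}$$

Consecutive matrices in the list

$$ZMZ^{\mathrm T},\qquad EZ_1\hat X^{-1}\hat Y^{-1}Z_2^{\mathrm T}F^{\mathrm T},\qquad E\hat X^{-1}RR^{-1}\hat Y^{-1}F^{\mathrm T}=M$$

differ by rank at most $2s$. Hence $M-ZMZ^{\mathrm T}$ has rank at most $4s$.

Divide the $qt$ block indices into $q$ consecutive groups, and write $X_i,Y_j,M_{ij}$ accordingly. Let $S$ be the shift on one group. Outside its first block row and column, $M_{ij}-SM_{ij}S^{\mathrm T}$ agrees with a submatrix of $M-ZMZ^{\mathrm T}$. It therefore equals $\sum_{\nu=1}^6V_\nu W_\nu^{\mathrm T}$, where each factor has $s$ columns. Since $S^t=0$, telescoping gives the displacement formula [11]

$$M_{ij}=\sum_{\nu=1}^6T(V_\nu)T(W_\nu)^{\mathrm T},\qquad T(V)=[V,SV,\ldots,S^{t-1}V].$$

All these factors are block Toeplitz.

Fix $i$. The vector $w=\sum_jM_{ij}Y_jz$ is a sum of $6q$ terms. To form a term, read $Y_jz$ into the first convolver and pass the output through the second. The other two convolvers hold the running sum alternately: one delivers the old sum while the other receives the new sum. The total cost is $O(q^2\gamma t)$. By Eq. (4), this proves (ii).

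Now write $-w$ at the block indices of group $i$. By Eq. (4), $z$ becomes

$$z-X_iw=\hat X(I-\Pi_i)\hat X^{-1}z,$$

where $\Pi_i$ is the coordinate projection onto the columns of $\hat X$ taken from group $i$. The product of these maps over $i=1,\ldots,q$ is zero. ■

It remains to construct convolvers. For $T=(T_{i-j})_{0\le i,j<\rho}$ and $\omega=\exp(\pi\sqrt{-1}/\rho)$, we have

$$(Tw)_i=\frac1{2\rho}\sum_{\nu=0}^{2\rho-1}\omega^{-i\nu}\,\hat T_\nu\sum_{j=0}^{\rho-1}\omega^{\nu j}w_j,\qquad \hat T_\nu=\sum_{|l|<\rho}\omega^{\nu l}T_l. \tag{5}$$

Complex vectors are stored as pairs of real vectors. The first construction arranges the fast Fourier transform as in external memory algorithms [1].

LEMMA 2.3 *Let $s=\tau m$, where $\tau\ge2$ is a power of two, and let $t$ be a power of two. Any $9t\tau$ subdomains of size $m$ form a convolver of length $t$ and rate $O(1+\log t/\log\tau)$.*

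*Proof* Use one port and two arrays of $2t$ complex blocks, and apply Eq. (5) with $\rho=t$. Each pass clears one array and fills it from the other.

The Fourier matrix of order $2t$ is a product of $\lceil\log(2t)/\log\tau\rceil$ factors. Up to row and column permutations, each factor is block diagonal, with blocks of a common order dividing $\tau$. Apply this factorization to each of the $\tau$ subdomain positions within a block. A pass then splits into $2t$ maps from $\tau$ complex subdomain vectors to $\tau$ others. Each map has $2s$ real inputs and outputs, so it costs $O(1)$ by Lemma 1.3.

The same lemma applies to each product with $\hat T_\nu$ and to each transfer through the port. ■

This construction needs subdomains smaller than a port. The next one stores data in large subdomains and recovers them with shorter convolvers.

LEMMA 2.4 *There is an absolute constant $C\ge1$ with the following property. Let $\rho\ge2$ and $t\le\rho^j$ be powers of two, where $j\ge1$ is an integer, and let $s=\rho^2$. There is a list of at most $C^js^2$ sizes, with sum at most $C^jts$, such that any disjoint regions of these sizes together form a convolver of length $t$ and rate $C^j$.*

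*Proof* For $t\le\rho^2$, use Lemma 2.3 with $m=1$. Otherwise we use induction on $j$.

Put $t'=t/\rho^2$, which is even. A *page* is a port system of index $t'$ from Lemma 2.1(i). It needs at most three regions and has dimension $t's$, so its matrix $X$ is square. It stores a sequence $w$ of $t'$ blocks as $Xw$. We clear a page by Lemma 1.1, add to its contents by writing, and recover its contents by Lemma 2.2(ii).

The new convolver consists of a port, $10\rho^2$ pages, four convolvers of length $t'$ for recovering pages, and one convolver of length $t/\rho$. A *transfer* recovers $\rho$ pages in succession, passes their contents through the last convolver, and adds the output to $\rho$ other pages. Each block may be multiplied by a scalar on entry and on exit. A transfer costs $O(C^{j-1}t/\rho)$.

Clear the pages, and store the input as $\rho$ segments of $\rho$ pages each. Regard the given matrix as $(T_{i-l})_{0\le i,l<\rho}$, where each $T_l$ is block Toeplitz of length $t/\rho$, and apply Eq. (5). The pages suffice for the input, the output and two intermediate arrays of $2\rho$ complex segments.

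Each $\hat T_\nu$ is block Toeplitz and needs four transfers. The two Fourier transforms act separately on the pages at each of the $\rho$ positions within a segment. For these we use Bluestein's identity [4],

$$\omega^{\nu l}=\omega^{\nu^2/2}\,\omega^{-(\nu-l)^2/2}\,\omega^{l^2/2}.$$

The outer factors multiply pages by scalars. The middle factor is Toeplitz, and its Kronecker product with $I_{t's}$ is block Toeplitz. After splitting it into two square halves and separating real and imaginary parts, we need $O(1)$ transfers per position.

Thus $O(\rho)$ transfers suffice, and the total cost, including input and output, is $O(C^{j-1}t)$. The number of regions is at most $5C^{j-1}s^2+30s+1$. Their total size is at most $5C^{j-1}ts+11ts$. A sufficiently large $C$ closes the induction. ■

THEOREM 2.1 *For each $\delta>0$ there is a constant $C_\delta$ such that*

$$K(A)\le C_\delta\,\frac n{\sqrt L}$$

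*for all $A$ satisfying the basic assumption, in each of the following cases:*

(i) *$L\ge n^{2/3+\delta}$ and the subdomains have equal size;*

(ii) *$n^\delta\le L\le n$ and the partition is a suitable one depending only on $n,L,\delta$.*

*Proof* Since $K(A)\le n$, we may assume that $n$ is large in terms of $\delta$. Constants in this proof may depend on $\delta$.

We shall find $s=\Theta(\sqrt L)$ and regions $J,H$ as in Lemma 2.1(ii), with $H$ containing four convolvers of length $t=\Theta(n/s)$ and bounded rate. Then $(e,p_J)$ has index $qt$ with $q$ bounded, and Lemma 2.2(i) gives $e=0$ at cost $O(t)=O(n/\sqrt L)$.

(i) Put $m=n/L$. Let $\tau$ be the largest power of two with $8\tau^2m^2\le L$, and put $s=\tau m$. Since $L/m^2\ge n^{3\delta}$, we have $\tau\ge n^\delta\ge2$. Let $H$ consist of $\lfloor L/2\rfloor$ subdomains, so that $|J|-|H|\le m\le s/2$. Take the largest power of two $t$ with $36t\tau\le\lfloor L/2\rfloor$. Lemma 2.3 supplies the convolvers.

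(ii) Put $j=\lceil8/\delta\rceil$ and $\gamma=C^j$. Let $\rho$ be the largest power of two with $16\gamma\rho^4\le L$, and put $s=\rho^2$. Then $\rho\ge L^{1/8}$, so $\rho^j\ge n$. Take $|H|=\lfloor n/2\rfloor$ and the largest power of two $t$ with $4\gamma ts\le|H|$. Four convolvers from Lemma 2.4 fit in $H$. Together with the rest of $H$, a port in $J$ and the rest of $J$, they need at most $4\gamma s^2+3\le L$ regions. Subdivide these arbitrarily into exactly $L$ subdomains. ■

*Remark* Only finitely many rank conditions on $A$ were used. The theorem therefore holds for all nonsingular matrices outside a proper algebraic subset, both among symmetric and among general matrices.

## 3 OPTIMALITY OF THE TERMINATION BOUND

In this section we show that no partition improves the order $n/\sqrt L$. The proof adapts Yao's compression argument for inverting permutations [18], with transcendence degree in place of bits.

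THEOREM 3.1 *Suppose the basic assumption holds. If Eq.* (1) *terminates in $K$ steps for all $f$, with fixed coefficients in a field generated over $\mathbb Q$ by $P$ real numbers, then*

$$2PK\ge n(n-K). \tag{6}$$

*In particular, every partition into $L$ subdomains satisfies*

$$K(A)\ge\frac n{2\sqrt L+1}. \tag{7}$$

*Proof* Let $\mathbb F_0$ be the given field. We construct a basis $w_1,\ldots,w_n$ of $\mathbb R^n$ with $w_j\in\mathbb F_{j-1}^n$, where $\mathbb F_j$ is obtained from $\mathbb F_{j-1}$ by adjoining the entries of $Aw_j$. Let $W$ denote the span of the vectors chosen so far.

The construction proceeds in phases. While $W\ne\mathbb R^n$, choose a coordinate vector $f\notin AW$ and run Eq. (1) from $x^0=0$. Append each iterate that is not in $W$ to the basis. End the phase as soon as $f\in AW$. Since $Ax^K=f$, a phase appends between one and $K$ vectors.

Each iterate has entries in the current field, because it is formed from $f$ and the images of earlier iterates. Indeed, the image of an appended iterate has been adjoined. An iterate that already lies in $W$ is a combination of the $w_i$ over the current field, so its image also has entries in that field.

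We now bound the transcendence degree of $\mathbb F_j$ over $\mathbb F_{j-1}$. If $w_j$ ends a phase, then

$$Aw_j=\theta f+\sum_{i<j}c_iAw_i \tag{8}$$

for some real $\theta,c_i$. In the nonsymmetric case the degree is always at most $n$, and it is at most $j$ at the end of a phase.

In the SPD case, $y=Aw_j$ satisfies the $j-1$ independent equations $w_i^{\mathrm T}y=w_j^{\mathrm T}Aw_i$, $i<j$, over $\mathbb F_{j-1}$. The degree is therefore at most $n-j+1$. At the end of a phase these equations determine the $c_i$ in Eq. (8) from $\theta$, since $(w_i^{\mathrm T}Aw_l)_{i,l<j}$ is invertible. The degree is then at most one.

In both cases the general bounds add up to the number of independent entries of $A$, and a phase ending at $j$ saves $n-j$. The field $\mathbb F_n$ contains all entries of $A$, so the total saving is at most $P$. Whenever $iK<n$ there is an $i$th phase, and it ends at some $j\le iK$. Hence

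$$P\ge\sum_{i\ge1}\max(n-iK,0)\ge\frac{n^2}{2K}-\frac n2,$$

because the trapezoidal rule overestimates the integral of a convex function. This is Eq. (6).

Taking $P=2LK$ gives $4LK^2+nK\ge n^2$, which fails when $K<n/(2\sqrt L+1)$. ■

COROLLARY 3.1 *For almost every SPD matrix, the recurrence with $L=n$ has $K(A)=\Theta(\sqrt n)$. In contrast, the CG method with any fixed positive diagonal preconditioner needs more than $n/4$ steps for some right-hand side.*

*Proof* The first statement follows from Theorem 2.1(i) and Eq. (7). If CG with preconditioned matrix $DA$ always terminates within $K$ steps, then $DA$ has at most $K$ distinct eigenvalues $\lambda_k$. Equation (1) then terminates with $B_k=0$ and $D_k=\lambda_k^{-1}D$. Equation (6) with $P=n+K$ gives $K>n/4$. ■

## 4 MODEL PROBLEMS

Matrices that satisfy the basic assumption are dense. We now drop that assumption and consider difference matrices of the kind used in the experiments of Ref. [10].

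Let $d\in\{2,3\}$. Divide the mesh $\{1,\ldots,Nh\}^d$ into $L=N^d$ square or cubic subdomains of $m=h^d$ points each. Two subdomains are *neighbors* if they share a face. We assume that

- for $i\ne j$, $A_{ij}\ne0$ exactly when $i$ and $j$ are adjacent mesh points;
- $v^{\mathrm T}Av>0$ for all $v\ne0$.

Symmetry is not required. The limit that the mesh diameter places on CG is studied by Rüde [14]. We show that for fixed $m$ the MSD recurrence attains this limit up to a constant factor.

LEMMA 4.1 *If $a,b$ are neighboring subdomains, every shear $p_a\mathrel{+}=Fp_b$ is a product of $O(m^8)$ shears from Eq.* (2)*, with $D$ supported on $a$, $b$ and their neighbors.*

*Proof* Consider the algebra with identity generated by $A_{aa}$ and the matrices $A_{ac}A_{ca}$, where $c$ is a neighbor of $a$. The matrix $A_{ac}A_{ca}$ is diagonal, and its support is exactly the face of $a$ next to $c$. The algebra therefore contains the projection onto that face.

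If $\Pi$ projects onto the first few layers parallel to the face, then $(I-\Pi)A_{aa}\Pi A_{aa}(I-\Pi)$ is diagonal with support exactly the next layer. So the algebra contains all layer projections in all $d$ directions, and hence all point projections. Multiplying these with $A_{aa}$ along mesh paths gives every matrix unit.

Thus products of the generators span all $m\times m$ matrices. Products of fewer than $m^2$ generators suffice, since their span grows strictly with the length until it stabilizes. The same holds for $b$. As $A_{ab}\ne0$, every $F$ is a combination of at most $m^2$ matrices $GA_{ab}G'$, where $G$ and $G'$ are such products for $a$ and $b$.

Put $v=(p_a,e)$. By Eqs. (2) and (3), the shears

$$e_a\mathrel{+}=\theta p_a,\qquad e_c\mathrel{+}=\theta A_{ca}p_a,\qquad p_a\mathrel{+}=\theta(Ae)_a$$

need $O(1)$ operations. Each has the form $v\leftarrow(I+\theta Q)v$ with $Q^2=0$. The first or second $Q$, followed by the third, maps $v$ to $(A_{aa}p_a,0)$ or $(A_{ac}A_{ca}p_a,0)$. For a nonempty product $G$ we therefore have $Q_\ell\cdots Q_1v=(Gp_a,0)$ with $\ell\le2m^2$.

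Suppose that $p_a\mathrel{+}=\mu F_0p_b$ needs at most $\gamma$ operations for every real $\mu$. Conjugation by $g(\theta)=(I+\theta Q_\ell)\cdots(I+\theta Q_1)$ gives

$$v\mathrel{+}=\mu\,g(\theta)(F_0p_b,0)$$

in $\gamma+O(\ell)$ operations. The leading coefficient $Q_\ell\cdots Q_1$ is a linear combination of $g(0),\ldots,g(\ell)$. Hence $p_a\mathrel{+}=\mu GF_0p_b$ needs $O(\ell(\gamma+\ell))$ operations.

Conjugating instead on the source $(p_b,e)$ multiplies $F_0$ on the right by $G'$, with the same bound. Starting from $F_0=A_{ab}$, we obtain each of the $m^2$ terms in $O(m^6)$ operations. ■

Three shears and a change of sign exchange $p_a$ and $p_b$. A *round* performs a shear, an exchange, or both, on each of a family of disjoint neighboring pairs. The pairs can be divided into $O(1)$ classes such that, within a class, the constructions of Lemma 4.1 read and change disjoint sets of subdomains. After padding them so that the types of operation in Eq. (2) coincide, we can run them simultaneously. A round therefore costs $O(m^8)$.

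LEMMA 4.2 *Consider a cube of $\ell^d$ subdomains, $\ell\ge6$. Each of the following needs only $O(\ell)$ rounds within the cube and at most one scaling:*

(i) *any shear between disjoint regions of at most $2d\ell^{d-1}$ subdomains;*

(ii) *any map $p_a\leftarrow Fp_a$ with $\det F>0$, where $a$ has at most $d\ell^{d-1}$ subdomains.*

*Proof* Every permutation of the vertices of a $d$-dimensional grid of side $\ell$ is a product of $O(\ell)$ rounds of exchanges [2].

Also, any shear within one line needs $O(\ell)$ rounds (compare Ref. [12]). To see this, reverse the line by odd–even transposition sorting. Every two vectors are exchanged exactly once, and the corresponding block of the shear is applied at that moment. Then restore the order.

(i) Put $g=\lfloor\ell/2\rfloor$. After cutting the matrix into $O(1)$ pieces, we may assume that source and target each have at most $g^{d-1}$ subdomains. For $d=2$, move them to one line, apply the shear and move them back.

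For $d=3$, label the source and target vectors $u_{ij}$ and $w_{kl}$, with indices at most $g$. Choose $2g^3$ other subdomain vectors $v_{ijk},v'_{ikl}$ in the cube, and consider

$$v_{ijk}\mathrel{+}=u_{ij},\qquad v'_{ikl}\mathrel{+}=\sum_jF_{kl,ij}v_{ijk},\qquad w_{kl}\mathrel{+}=\sum_iv'_{ikl}.$$

Each of these shears splits into at most $g^2$ disjoint groups of at most $2g$ subdomains. Moving each group to its own line and back performs it in $O(\ell)$ rounds. Two applications of the identity in Lemma 1.2 give $w\mathrel{+}=Fu$.

(ii) Since $d\ell^{d-1}\le\ell^d/2$, the cube contains a disjoint region $b$ of the same size as $a$. For invertible $G$, the shears

$$p_a\mathrel{+}=Gp_b,\qquad p_b\mathrel{-}=G^{-1}p_a,\qquad p_a\mathrel{+}=Gp_b$$

map $(p_a,p_b)$ to $(Gp_b,-G^{-1}p_a)$. Preceded by the same shears for $-I$, they give $\operatorname{diag}(G,G^{-1})$.

Every real matrix of determinant one is a commutator of invertible real matrices [16]. Thus $F=\beta G_1G_2G_1^{-1}G_2^{-1}$ with $\beta>0$. The product of the matrices $\operatorname{diag}(G,G^{-1})$ for $G=G_1,G_2,(G_2G_1)^{-1}$ is $\operatorname{diag}(F/\beta,I)$. Finally, scale $p_a$ by $\beta$. ■

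THEOREM 4.1 *There is an absolute constant $C$ such that every matrix satisfying the assumptions of this section has*

$$n^{1/d}\le K(A)\le Cm^8L^{1/d}. \tag{9}$$

*In particular, $K(A)=\Theta(n^{1/d})$ for fixed subdomain size, uniformly in the entries of $A$.*

*Proof* Let $f$ be the unit vector at $(1,\ldots,1)$ and let $x^0=0$. Then $x^K$ vanishes at points whose first coordinate exceeds $K$. Choose a point in the support of $A^{-1}f$ with largest first coordinate. If that coordinate were less than $Nh$, the equation at the next point in the first direction would contain exactly one nonzero term. Hence $K\ge Nh=n^{1/d}$.

For the upper bound we may assume $N\ge6$, since $K(A)\le n$. Starting from $p=0$, perform

$$p\mathrel{+}=Ae,\qquad p\leftarrow A^{-1}p,\qquad e\mathrel{-}=p.$$

We carry out the middle operation by nested dissection [7], much as on a processor array [17].

Index the subdomains by $\{1,\ldots,N\}^d$. The *level* of a subdomain is the largest $j$ such that $2^j$ divides one of its coordinates. For a given $j$, the coordinate hyperplanes at multiples of $2^{j+1}$ cut the index set into closed cells. In one cell, let $\Gamma$ be the subdomains of level $j$, and let $\partial$ be those on the cutting hyperplanes.

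The interior of a cell consists of its subdomains of level at most $j$, and it is coupled only to itself and to $\partial$. Hence the Schur complement $S$ left by eliminating the levels below $j$ couples $\Gamma$ only to $\Gamma\cup\partial$. Positive definiteness passes to Schur complements and principal submatrices, so $\det S_{\Gamma\Gamma}>0$. Block elimination consists of

$$p_\Gamma\leftarrow S_{\Gamma\Gamma}^{-1}p_\Gamma,\qquad p_\partial\mathrel{-}=S_{\partial\Gamma}p_\Gamma$$

in all cells for increasing $j$, followed by $p_\Gamma\mathrel{-}=S_{\Gamma\Gamma}^{-1}S_{\Gamma\partial}p_\partial$ for decreasing $j$.

Each cell lies in a cube of subdomains of side $\ell=\min(N,2^{j+1}+4)\ge6$. The sets $\Gamma$ and $\partial$ have at most $d\ell^{d-1}$ and $2d\ell^{d-1}$ subdomains, respectively. The cubes fall into $O(1)$ classes of disjoint cubes. By Lemma 4.2, level $j$ needs $O(2^j)$ rounds. Summing over $2^j\le N$ gives $O(N)$ rounds, and Eq. (9) follows. ■

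*Remark* On this class the CG method can need $n$ steps even for a modest reduction of the error. Number the mesh points along a Hamiltonian path. Let $A_0$ be the Laplacian of that path with $1/n$ added to the last diagonal entry, and let $f$ be the first unit vector. From $x^0=0$, the $k$th Krylov space consists of the first $k$ coordinates, and $\|e^k\|_{A_0}^2=2n-1-k$ for $k<n$. Thus

$$\|e^{n-1}\|_A^2>\tfrac12\|e^0\|_A^2$$

for $A=A_0$, and by continuity for all nearby SPD matrices. These include matrices covered by Theorem 4.1 and matrices covered by Theorem 2.1.

## 5 CONCLUSION

For generic matrices, symmetric or not, giving $L\ge n^\delta$ suitably chosen subdomains their own coefficients shortens finite termination by a factor of order $\sqrt L$, and no partition does better. Equal subdomains achieve this when $L\ge n^{2/3+\delta}$. On the mesh problems of Sec. 4 with fixed subdomain size, the recurrence terminates in a number of steps proportional to the diameter, using only communication between neighbors. In both settings it can finish polynomially sooner than the CG method without computing an inner product.

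These results concern the best coefficients for Eq. (1), which differ from those that MSD-CG or GIPF-CG computes. They are found once for each matrix by a global computation, and we do not claim that this is cheaper than a factorization. The constants are large, the error need not decrease from step to step, and rounding errors have not been analyzed.

Two questions remain open. One is the order of $K(A)$ for equal subdomains when $L\le n^{2/3}$. The other is how much of the gain survives when the coefficients and the intermediate errors must stay bounded.
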